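\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lf}{\mathcal{O}}

\title{An Elementary Convergence Proof for \texttt{Skinny Trees}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Ibrahim, Behdin and Mazumder for \texttt{Skinny Trees}, a method that selects features while it trains a soft tree ensemble. The original proof takes eight lemmas and then invokes the Kurdyka--\L ojasiewicz theory of nonsmooth semi-algebraic functions. Ours takes three lemmas and invokes no result from that theory, from semi-algebraic geometry or from nonsmooth analysis. The main step is a half-page derivation of \L ojasiewicz's gradient inequality for polynomials. Beyond calculus, it needs two classical facts: $n+1$ rational functions of $n$ variables are algebraically dependent, and plane algebraic curves have Puiseux expansions. The assumptions and the range of learning rates are unchanged. The proof also covers dense-to-sparse scheduling of the penalty.
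\end{abstract}

\section{INTRODUCTION}
Soft decision trees can be trained by gradient methods \citep{Jordan1994,Hazimeh2020tree}. \citet{Ibrahim2024} use this to select features during training: their method, \texttt{Skinny Trees}, follows each gradient step by deleting the features whose weights are small. Their main theorem says that, for a small learning rate, the full-batch method is a descent method with bounded and convergent iterates.

Convergence is the hard part. Descent makes the \emph{squares} of the step lengths summable, which does not force the iterates to converge. The original proof closes this gap with a general theorem of \citet{Attouch2013}. Applying it requires the Kurdyka--\L ojasiewicz (KL) inequality for nonsmooth semi-algebraic functions \citep{Bolte2007}, which rests on subdifferential calculus and on the structure theory of semi-algebraic sets. We know of no later proof of the theorem. In this paper, we replace this whole chain of results by a direct argument.

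\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item We reduce the theorem to a statement about polynomials. The smoothness estimate, which takes six lemmas in the original, follows from the product rule. The training loss agrees to first order, at every point, with one of finitely many polynomials (Lemma~\ref{lem:model}).
\item We prove the gradient inequality that these polynomials must satisfy (Lemmas~\ref{lem:curve} and~\ref{lem:loj}). One penalty function and a count of variables produce the curve that is usually obtained from semi-algebraic geometry.
\item We show that the same argument gives convergence when the sparsity penalty grows during training (Corollary~\ref{cor:dsl}). The original theorem does not cover this case.
\end{itemize}

\section{RELATED WORK}
\noindent\textbf{Descent methods.}
\citet{Lojasiewicz1963} introduced the gradient inequality and used it to bound the length of gradient trajectories. Our last step is the discrete form of his argument, due to \citet{Absil2005}; see \citet[Lemma~3]{Josz2025} for a short recent version. That hard thresholding eventually fixes the support is also known \citep{Blumensath2008,Hazimeh2020subset}. Passing a gradient inequality from finitely many pieces to a function built from them is in the spirit of \citet{Li2018}.

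\medskip
\noindent\textbf{Gradient inequalities.} Three lines of work are relevant.
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=*]
\item General proofs use definable choice or curve selection \citep{Kurdyka1998,Valette2025}, or resolution of singularities \citep{Feehan2019}. They cover much more than polynomials. From \citet{Kurdyka1998} we take the idea of differentiating along a curve on which the gradient is smallest in each level set.
\item Algebraic arguments are the closest to ours. \citet{DAcunto2005} study such curves by generic perturbation to bound the exponent for polynomials. \citet{Osinska2021} bound it through a polynomial relation between a function and its squared gradient norm, taking the inequality itself and curve selection as given. \citet{Denkowski2014} uses a relation between a holomorphic function and its gradient to give an elementary proof at an isolated critical point.
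\item Deformation methods perturb an optimization problem, find a polynomial equation for its solutions, and set the perturbation to zero \citep[e.g.,][]{Jeronimo2010}. We borrow this device, and apply it to a penalty--barrier function of the kind used by \citet{Fiacco1968}.
\end{enumerate}
Thus the inequality in Lemma~\ref{lem:loj} is classical. What we have not seen elsewhere is its derivation through the counting argument of Lemma~\ref{lem:curve}.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} describes the model and the two facts we quote. Section~\ref{sec:problem} gives the objective, and Section~\ref{sec:approach} gives the algorithm and the results. Complete proofs are in Supplement Secs.~\ref{sec:proof} and~\ref{sec:proof-dsl}.

\section{PRELIMINARIES}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$. All norms are Euclidean.

\medskip
\noindent\textbf{Soft trees.} Consider $m$ perfect binary trees of equal depth, each with internal nodes $\mathcal I$ and leaves $\mathcal L$. In tree $j$, node $i$ carries a vector $w_i^j\in\R^p$ and leaf $l$ carries a scalar $o_l^j$. We collect these in $\W$ and $\Lf$ respectively, and put $z=(\W,\Lf)\in\R^D$. The prediction at $x\in\R^p$ is
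\begin{equation}\label{eq:f}
f(x;z)=\sum_{j\in[m]}\sum_{l\in\mathcal L}o_l^j\prod_{i\text{ ancestor of }l}r_{i,l}^j(x).
\end{equation}
Here $r_{i,l}^j(x)$ is $S(w_i^j\cdot x)$ if $l$ lies in the left subtree of $i$, and $1-S(w_i^j\cdot x)$ otherwise, for an activation function $S$. The $k$-th \emph{slice} of $z$ consists of the $k$-th coordinates of all the $w_i^j$. Feature $k$ is selected when this slice is nonzero.

\medskip
\noindent\textbf{Two classical facts.}
\begin{enumerate}[topsep=2pt,leftmargin=*,label=\textbf{(F\arabic*)}]
\item\label{F1} \textit{(Algebraic dependence; \citealp[Ch.~VIII]{Lang2002}.)} If $g_1,\dots,g_{n+1}$ are real rational functions of $n$ variables, then $\Psi(g_1,\dots,g_{n+1})=0$ identically for some nonzero real polynomial $\Psi$.
\item\label{F2} \textit{(Puiseux's theorem; \citealp{Puiseux1850,Nowak2000}.)} Let $\chi(\tau,u)$ be a nonzero polynomial in two variables. There are an integer $q\ge1$ and finitely many functions, meromorphic near $0\in\mathbb C$, such that for all small $s\neq0$ every root $u$ of $\chi(s^q,u)=0$ is the value at $s$ of one of these functions.
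\end{enumerate}

\section{PROBLEM FORMULATION}\label{sec:problem}
Fix data $(x_n,y_n)\in\R^p\times\R$ for $n\in[N]$, a loss $L$, and penalties $\lambda_0,\lambda_2\ge0$. Let $\nu(z)$ be the number of nonzero slices of $z$, and let $\mu=\lambda_2/(m|\mathcal I|)$. The group $\ell_0$--$\ell_2$ problem of \citet{Ibrahim2024} is to minimize
\begin{equation}\label{eq:F}
F(z)=h(z)+\lambda_0\nu(z),\qquad\text{where}\quad
h(z)=\frac1N\sum_{n\in[N]}L\big(y_n,f(x_n;z)\big)+\mu\|\W\|^2 .
\end{equation}

\section{AN ELEMENTARY APPROACH TO CONVERGENCE}\label{sec:approach}
\subsection{Proximal gradient descent}
With full batches and learning rate $\eta>0$, Algorithm~1 of \citet{Ibrahim2024} starts from some $z_0$ and generates $z_t=(\W_t,\Lf_t)$ by
\begin{equation}\label{eq:alg}
z_{t+1}=H\big(z_t-\eta\nabla h(z_t)\big).
\end{equation}
The map $H$ deletes (sets to zero) each slice of norm less than $\sqrt{2\eta\lambda_0}$ and leaves all other coordinates alone. Comparing the costs of keeping and deleting each slice shows that
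\begin{equation}\label{eq:prox}
H(v)\ \text{ minimizes }\ z\mapsto \|z-v\|^2/(2\eta)+\lambda_0\nu(z).
\end{equation}

\subsection{Convergence analysis}
We work under the three assumptions of the original theorem.
\begin{enumerate}[topsep=2pt,leftmargin=*,label=\textbf{(A\arabic*)}]
\item\label{A1} \textit{(Activation.)} $S$ is continuously differentiable. For some $\theta>0$ it equals $0$ on $(-\infty,-\theta)$, a polynomial $\rho$ on $[-\theta,\theta]$, and $1$ on $(\theta,\infty)$.
\item\label{A2} \textit{(Loss.)} $L(y,\hat y)=(y-\hat y)^2/2$.
\item\label{A3} \textit{(Leaf weights.)} Every iterate lies in $\Omega=\{z:\|\Lf\|\le B\}$, where $B$ is a constant determined by the data.
\end{enumerate}

\begin{theorem}[\citealp{Ibrahim2024}, Theorem~1]\label{thm:main}
Assume \ref{A1}--\ref{A3} and $\lambda_2>0$. Then $\nabla h$ is Lipschitz on $\Omega$. If $M>0$ is any Lipschitz constant for it and $0<\eta<1/M$, then the iterates \eqref{eq:alg} satisfy:
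\begin{enumerate}[noitemsep,topsep=2pt]
\item $F(z_t)$ is non-increasing.
\item $\W_t$ is bounded.
\item $z_t=(\W_t,\Lf_t)$ converges. In fact, $\sum_t\|z_{t+1}-z_t\|<\infty$.
\end{enumerate}
\end{theorem}
The original statement asks for a sufficiently small $\eta$, and $\eta<1/M$ is the condition used in its proof. We prove Theorem~\ref{thm:main} in Supplement Sec.~\ref{sec:proof}.

\subsection{Dense-to-sparse learning}
In their experiments, \citet{Ibrahim2024} raise the penalty during training, using $\lambda_{0,t}=\bar\lambda(1-e^{-\kappa t})$ at step $t$ with $\bar\lambda,\kappa>0$. Once the selected features stop changing, the penalty plays no further role in our proof. This gives the following extension.

\begin{corollary}\label{cor:dsl}
Parts 2 and 3 of Theorem~\ref{thm:main} remain true if step $t$ uses a penalty $\lambda_{0,t}\ge0$ that is non-decreasing in $t$, with limit $\bar\lambda\in(0,\infty)$.
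\end{corollary}

\section{CONCLUSION}
The convergence theorem for \texttt{Skinny Trees} follows from calculus, algebraic dependence and Puiseux's theorem, and so does its extension to dense-to-sparse schedules. Like the original result, ours concerns full batches and assumes bounded leaf weights.

\appendix
\section*{SUPPLEMENTARY MATERIAL}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{PROOF OF THEOREM~\ref{thm:main}}\label{sec:proof}
\noindent\textbf{Overview.} The proof has three steps.
\begin{enumerate}[noitemsep,topsep=2pt]
\item We check that $h$ has a Lipschitz gradient and finitely many polynomial pieces (Lemma~\ref{lem:model}).
\item We bound the gradient of a polynomial from below by comparison with a curve (Lemmas~\ref{lem:curve} and~\ref{lem:loj}).
\item We show that the algorithm eventually performs gradient descent on a fixed subspace, where the lower bound makes the step lengths telescope.
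\end{enumerate}

\begin{lemma}\label{lem:model}
Under \ref{A1} and \ref{A2}, $h$ is continuously differentiable, and:
\begin{enumerate}[noitemsep,topsep=2pt,label=(\alph*)]
\item $\nabla h$ is Lipschitz on $\Omega$.
\item There is a finite set $\mathcal P$ of polynomials such that, for each $z\in\R^D$, some $P\in\mathcal P$ has $P(z)=h(z)$ and $\nabla P(z)=\nabla h(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the $C^1$ functions $g$ on $\R^D$ for which both $g$ and $\nabla g$ are bounded and Lipschitz on $\Omega$. Products of bounded Lipschitz functions are bounded and Lipschitz, so by the product rule this class is closed under sums and products. It contains the constants and the leaf weights $o_l^j$. It also contains each $S(w_i^j\cdot x_n)$, because $S$ and $S'$ are continuous, polynomial on $[-\theta,\theta]$ and constant on either side. By \eqref{eq:f} and \eqref{eq:F}, it contains $h-\mu\|\W\|^2$. The remaining term has a linear gradient.

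(b) At each real number, $S$ has the same value and derivative as one of the polynomials $0,\rho,1$. Form $\mathcal P$ by replacing each occurrence of $S$ in $h$ with one of these three, in all possible ways. The chain rule gives the claim.
\end{proof}

In the next two lemmas, $P$ is any real polynomial on $\R^D$ and $U=\{z:\|z\|<R\}$ for some $R>0$.

\begin{lemma}\label{lem:curve}
There is a nonzero polynomial $\chi(\tau,u)$ such that, for every $z\in U$, some $\zeta\in\overline U$ satisfies
\[
P(\zeta)=P(z),\qquad \|\nabla P(\zeta)\|\le\|\nabla P(z)\|,\qquad \chi\big(P(z),\zeta_i\big)=0\quad\text{for all }i\in[D].
\]
\end{lemma}
\begin{proof}
Define
\[
\Phi(v,\varepsilon,\tau)=\frac{(P(v)-\tau)^2}{\varepsilon^2}+\frac{\|\nabla P(v)\|^2}{\varepsilon}+\frac1{R^2-\|v\|^2}.
\]
For each $i\in[D]$, the list $(\nabla_v\Phi,\varepsilon,\tau,v_i)$ consists of $D+3$ rational functions of the $D+2$ variables $(v,\varepsilon,\tau)$. By \ref{F1}, it satisfies a nonzero polynomial relation. Multiply these $D$ polynomials together, and cancel the highest power of $\varepsilon$ that divides the product. The result is a real polynomial $\Psi(c,\varepsilon,\tau,u)$, not divisible by $\varepsilon$, with
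\begin{equation}\label{eq:relation}
\Psi(\nabla_v\Phi,\varepsilon,\tau,v_i)=0\qquad\text{for all }v\in U,\ \varepsilon>0,\ \tau\in\R,\ i\in[D].
\end{equation}
Since $\varepsilon$ does not divide $\Psi$, we can fix $c\in\R^D$ so that $\chi(\tau,u):=\Psi(c,0,\tau,u)$ is a nonzero polynomial.

Now let $z\in U$ and $\tau=P(z)$. For $\varepsilon>0$, the function $v\mapsto\Phi(v,\varepsilon,\tau)-c\cdot v$ tends to $+\infty$ at the boundary of $U$, so it has a minimizer $v^\varepsilon$ on $U$. There $\nabla_v\Phi=c$, and \eqref{eq:relation} gives $\Psi(c,\varepsilon,\tau,v_i^\varepsilon)=0$ for all $i$. Comparing the values at $v^\varepsilon$ and $z$, and multiplying by $\varepsilon$, we also get
\[
\frac{(P(v^\varepsilon)-\tau)^2}{\varepsilon}+\|\nabla P(v^\varepsilon)\|^2
\le\|\nabla P(z)\|^2+\varepsilon\Big(\frac1{R^2-\|z\|^2}+2R\|c\|\Big).
\]
Hence any limit point $\zeta\in\overline U$ of $v^\varepsilon$ as $\varepsilon\downarrow0$ has the three required properties.
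\end{proof}

\begin{lemma}[\L ojasiewicz's inequality]\label{lem:loj}
There are an integer $q\ge1$ and constants $C,\delta>0$ such that
\[
P(z)^{1-1/q}\le C\|\nabla P(z)\|\qquad\text{whenever } z\in U\text{ and }0<P(z)<\delta .
\]
\end{lemma}
\begin{proof}
Apply \ref{F2} to the polynomial $\chi$ of Lemma~\ref{lem:curve}. This gives $q$ and finitely many meromorphic functions; let $\Gamma$ be the finite set of $D$-tuples of them. Suppose $z\in U$ and $P(z)=s^q$ with $s>0$ small. Then the point $\zeta$ of Lemma~\ref{lem:curve} equals $\gamma(s)$ for some $\gamma\in\Gamma$, so
\[
\|\gamma(s)\|\le R\qquad\text{and}\qquad P(\gamma(s))=s^q .
\]
A tuple with a pole at $0$ violates the first condition for all small $s>0$. A tuple holomorphic at $0$ either satisfies the second identically or violates it for all small $s>0$. As $\Gamma$ is finite, there are therefore $s_0,C>0$, independent of $z$, with the following property: if $s<s_0$, then $\gamma$ is holomorphic at $0$, satisfies the second condition identically, and has $\|\gamma'(s)\|\le C$. Differentiating that identity gives
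\[
q\,s^{q-1}=\sum_{i\in[D]}\partial_iP(\zeta)\,\gamma_i'(s)\le C\|\nabla P(\zeta)\|\le C\|\nabla P(z)\| .
\]
Since $s^{q-1}=P(z)^{1-1/q}$, the lemma holds with $\delta=s_0^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant $M$ exists by Lemma~\ref{lem:model}(a). Put $\Delta_t=\|z_{t+1}-z_t\|$ and $a=(1/\eta-M)/2>0$.

\medskip
\noindent\textbf{Part 1)} The set $\Omega$ is convex and contains the iterates, so integrating $\nabla h$ from $z_t$ to $z_{t+1}$ gives
\[
h(z_{t+1})\le h(z_t)+\nabla h(z_t)\cdot(z_{t+1}-z_t)+M\Delta_t^2/2 .
\]
Comparing $z_{t+1}$ with $z_t$ in \eqref{eq:prox}, where $v=z_t-\eta\nabla h(z_t)$, gives
\[
\nabla h(z_t)\cdot(z_{t+1}-z_t)+\Delta_t^2/(2\eta)+\lambda_0\nu(z_{t+1})\le\lambda_0\nu(z_t).
\]
The sum of these two inequalities is
\begin{equation}\label{eq:descent}
F(z_{t+1})+a\Delta_t^2\le F(z_t).
\end{equation}

\noindent\textbf{Part 2)} All terms of $F$ are nonnegative, so $\mu\|\W_t\|^2\le F(z_t)\le F(z_0)$, and $\mu>0$. Together with \ref{A3}, this places all iterates in one ball $U$.

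\medskip
\noindent\textbf{Part 3)} Summing \eqref{eq:descent} shows that $\Delta_t\to0$. Suppose $\lambda_0>0$. For $t\ge1$, each slice of $z_t$ has either been deleted or has norm at least $\sqrt{2\eta\lambda_0}$. No slice can switch between these two states once $\Delta_t<\sqrt{2\eta\lambda_0}$, so $H$ eventually deletes the same slices at every step. If $\lambda_0=0$, it never deletes any. In both cases $\lambda_0\nu(z_t)$ is eventually constant. Let $\Pi$ be the orthogonal projection that deletes these slices. By \eqref{eq:alg} and \eqref{eq:descent}, for all large $t$,
\begin{equation}\label{eq:tail}
z_t=\Pi z_t,\qquad \Delta_t=\eta\|\Pi\nabla h(z_t)\|,\qquad a\Delta_t^2\le h(z_t)-h(z_{t+1}).
\end{equation}
In particular, $h(z_t)$ eventually decreases to a limit $h_*\ge0$. Let $e_t=h(z_t)-h_*$. If $e_t=0$ for some large $t$, the iterates are constant from then on. So assume $e_t>0$ for all large $t$.

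By Lemma~\ref{lem:model}(b), for each large $t$ one of the finitely many polynomials $z\mapsto P(\Pi z)-h_*$, $P\in\mathcal P$, has value $e_t$ and gradient $\Pi\nabla h(z_t)$ at $z_t$. Apply Lemma~\ref{lem:loj} to each of them, and take the largest $q$ and the largest $C$. Enlarging $q$ preserves the inequality once $e_t\le1$. With $s_t=e_t^{1/q}$, we obtain
\[
0<s_t^{q-1}\le C\Delta_t/\eta\qquad\text{for all large }t .
\]
Hence, by \eqref{eq:tail} and $0<s_{t+1}\le s_t$,
\[
a\Delta_t^2\le s_t^q-s_{t+1}^q\le q\,s_t^{q-1}(s_t-s_{t+1})\le\frac{qC}{\eta}\,\Delta_t\,(s_t-s_{t+1}).
\]
Thus $\Delta_t\le\frac{qC}{a\eta}(s_t-s_{t+1})$ for all large $t$. The right side telescopes, so $\sum_t\Delta_t<\infty$ and $z_t$ converges.
\end{proof}

\section{PROOF OF COROLLARY~\ref{cor:dsl}}\label{sec:proof-dsl}
\begin{proof}
Let $E_t=h(z_t)+\lambda_{0,t}(\nu(z_t)-p)$. Since $\nu\le p$ and $\lambda_{0,t+1}\ge\lambda_{0,t}$, inequality \eqref{eq:descent} for the penalty $\lambda_{0,t}$ gives
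\[
E_{t+1}\le h(z_{t+1})+\lambda_{0,t}\big(\nu(z_{t+1})-p\big)\le E_t-a\Delta_t^2 .
\]
Also $E_t\ge\mu\|\W_t\|^2-p\bar\lambda$. Therefore $\W_t$ is bounded and $\Delta_t\to0$. The thresholds $\sqrt{2\eta\lambda_{0,t}}$ eventually exceed $\sqrt{\eta\bar\lambda}>0$, so again the same slices are deleted at every late step. Then $\nu(z_{t+1})=\nu(z_t)$, the penalty cancels in \eqref{eq:descent}, and \eqref{eq:tail} holds. From there on, Part~3 uses nothing about the iterates except \eqref{eq:tail} and their boundedness.
\end{proof}

\end{document}
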